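# A Canonical Latent Representation for Every Distribution: Sharp Identifiability under Misspecified Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability under general noise is usually derived from conditional independence of the observations and injectivity of certain operators. We ask what can be identified when the independence is only approximate and nothing else is assumed. We measure the dependence that a latent variable $z$ leaves unexplained by $\mathrm{Dep}(z)=\mathbb E\|\mathrm{Cov}(x\mid z)\|_{op}$. We prove that every distribution of total variance $V$ has, for each $\beta>0$, a representation $\hat z$ with $\mathrm{Dep}(\hat z)\le\beta$ that is contained in all latent explanations at once. For every $z$, outside an event of probability $2\sqrt{V\,\mathrm{Dep}(z)}/\beta$, it equals a function of $z$ and independent randomness. The bound is optimal up to a constant, and it shows that with many views redundancy is the only obstacle to identifiability. We then establish subspace identifiability for low-dimensional latent variables, and approximate component-wise identifiability under structural sparsity. Finally, for sub-Gaussian noise, we show that the $\beta$-VAE attains the optimal bound, and we find the exact threshold above which it discards dependent noise.

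## 1 Introduction

Separating latent variables from noise is hardest when the noise depends on them and is shared across the observation. The standard nonparametric approach splits the observation into three conditionally independent blocks and assumes that two integral operators are injective (Hu & Schennach, 2008; Zheng et al., 2025). Li et al. (2026) point out that real data violate this independence, and call the violation *misspecified structure*. Their guarantees for this setting require operators that are bounded below and conditions on their spectra. They leave approximate component-wise identifiability open.

Their work raises a more basic question. Once independence need only hold approximately, many latent variables explain the same data. Must these explanations have anything in common?

Earlier work gives partial answers when there are many views. Approximate factor structures are unique in linear models (Chamberlain & Rothschild, 1983), and related results hold for monotone item response models (Stout, 1990; Ellis & Junker, 1997). For general distributions, pinning and stochastic localization produce *some* variable that removes most of the dependence (Montanari, 2008; Raghavendra & Tan, 2012; Eldan, 2020). That variable can record noise, however: pinning reveals raw coordinates. Wentworth & Lorell (2025) show that a latent variable which both mediates the views and is redundantly encoded in them is essentially unique, provided that one exists.

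We show that a common part always exists, and that it still explains the dependence. Theorem 1 builds it from $p(x)$ alone and makes no assumption on the competing latent variables. Proposition 1 shows that its error bound is optimal, and Corollary 1 turns it into a necessary and sufficient condition for identifiability. Theorem 2 verifies this condition for low-dimensional latent variables. Theorem 3 gives approximate component-wise identifiability with an unknown sparsity pattern.

We also analyze the $\beta$-VAE objective (Higgins et al., 2017), on which the estimator of Li et al. is built. Its optima have been studied for linear decoders (Lucas et al., 2019) and for noiseless manifold data (Dai & Wipf, 2019). Theorem 4 allows any mixing function and any sub-Gaussian dependent noise. It bounds the information that the code holds about the noise by the information that it holds about $z$.

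## 2 Problem Setting

Let $x\in\mathbb R^K$ be the observation, or any fixed vector of features of it. Its total variance $V=\mathbb E|x-\mathbb Ex|^2$ is finite. Li et al. (2026) consider the process

$$x=g(z,\epsilon),\qquad \epsilon=e(z,\eta),\tag{1}$$

where $\eta$ is standard Gaussian and independent of $z$. We allow any measurable $g$ and $e$. A *latent variable* is therefore any random element of a standard Borel space that is jointly distributed with $x$. Two models with the same $p(x)$ are compared on any probability space on which they share $x$.

Write $\mu(z)=\mathbb E[x\mid z]$, and let $\|\cdot\|$ denote the operator norm.

**Definition 1 (Residual Dependence).** $\mathrm{Dep}(z)=\mathbb E\|\mathrm{Cov}(x\mid z)\|$.

An *encoder* is a Markov kernel $q(\cdot\mid x)$. Given $x$, its output $\hat z$ is drawn independently of the latent variables under comparison.

**Definition 2 (Leakage).** The leakage of an encoder relative to $z$ is

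$$\mathrm{Leak}(\hat z\mid z)=\inf_H\ \mathbb E\,\mathrm{TV}\big(q(\cdot\mid x),H(\cdot\mid z)\big),$$

where $H$ ranges over Markov kernels.

By maximal coupling, the leakage is the infimum of $\mathbb P(\hat z\ne h(z,\omega))$ over maps $h$ and seeds $\omega$ independent of $x$ and the latent variables. Small leakage thus means that the relation $\hat z=h(z)$ sought in subspace identifiability holds exactly, with high probability, up to independent randomness. Invertibility of $h$ is treated in Section 3.2.

**Remark on Misspecified Structure.** Suppose each coordinate has variance at most one, so that $V\le K$. Bounded, conditionally independent coordinates give $\mathrm{Dep}(z)=O(1)$, while noise shared in full by all coordinates gives $\mathrm{Dep}(z)\asymp K$. Our results cover the whole range $\mathrm{Dep}(z)=o(K)$. The next lemma, which uses an argument of the kind in Bapst & Coja-Oghlan (2016), relates this range to the three-view factorization.

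**Lemma 1.** *Let $x$ stack the one-hot codes of $M$ views with $\ell$ values each. Let $d(z)$ be the expected total variation distance between $p(x_a,x_b,x_c\mid z)$ and $p(x_a\mid z)p(x_b\mid z)p(x_c\mid z)$, for independent uniform indices $a,b,c$. Then*

$$\big(\mathrm{Dep}(z)/M\big)^2\le d(z)\le \ell^{3/2}\sqrt{\mathrm{Dep}(z)/M}.$$

Unlike the perturbation operator of Li et al., $\mathrm{Dep}$ does not vanish under exact conditional independence. Our bounds are informative when the views are numerous or precise.

## 3 Identifiability Results

### 3.1 A Canonical Representation

Consider the following encoder. Having output $y_1,\dots,y_t$, it computes $\Sigma_t=\mathrm{Cov}(x\mid y_1,\dots,y_t)$ under $p(x)$. If $\|\Sigma_t\|\le\beta$, it stops and sets $T=t$. Otherwise it takes a unit top eigenvector $v_{t+1}$ of $\Sigma_t$ and outputs

$$y_{t+1}=\langle v_{t+1},x\rangle+\|\Sigma_t\|^{1/2}\zeta_{t+1},\qquad \zeta_{t+1}\sim\mathcal N(0,1).\tag{2}$$

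The representation is $\hat z=(y_1,\dots,y_T)$. Different values of $\beta$ give prefixes of one parameter-free sequence.

**Theorem 1.** *For every $p(x)$ with $V<\infty$ and every $\beta>0$, this encoder satisfies:*

1. *$\mathbb ET\le 2V/\beta$, and $\|\mathrm{Cov}(x\mid\hat z)\|\le\beta$ almost surely.*
2. *For every latent variable $z$,*

$$\mathrm{Leak}(\hat z\mid z)\le\frac{2\sqrt{V\,\mathrm{Dep}(z)}}{\beta}.\tag{3}$$

> **Insight:** Part 1 says that $\hat z$ explains the dependence. Part 2 says that every sufficiently good explanation contains $\hat z$, whatever its dimension or regularity. If $V\le K$ and $\mathrm{Dep}(z)\le\lambda$, any $\beta\gg\sqrt{\lambda K}$ makes the leakage small.

**Proof Sketch:** Each step removes variance at least $\beta/2$ on average, which bounds $\mathbb ET$. We then run the encoder on $\mu(z)$ instead of $x$. Given $z$, the directions chosen in this run are independent of the noise, so second moments control the divergence between the two runs. A likelihood-ratio stopping rule keeps the second run short. The proof is in Appendix B.3.

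Some slack is unavoidable. Suppose finitely many discrete views have a positive joint distribution. For each view, the collection of all other views is a latent variable with exact conditional independence. An encoder with zero leakage relative to all of these must ignore $x$. In fact, Eq. 3 has the right order in all three parameters.

**Proposition 1.** *There is a universal $c>0$ with the following property. If $0<\lambda\le\beta\le V/1400$, there is a Gaussian model with total variance at most $V$ and $\mathrm{Dep}(z)=\lambda$ in which every encoder with $\mathrm{Dep}(\hat z)\le\beta$ has*

$$\mathrm{Leak}(\hat z\mid z)\ge c\min\{1,\sqrt{V\lambda}/\beta\}.$$

Now consider a sequence of problems with $K\to\infty$ and $V\le K$, and let $z$ take values in a metric space. We use three terms:

- A latent variable $u$ is *admissible* if $\mathrm{Dep}(u)=o(K)$.
- It is a *coarsening* of $z$ if $\mathbb P(u\ne h(z,\omega))\to0$ for some maps $h$ and seeds $\omega$ independent of $(x,z)$.
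- The variable $z$ is *recoverable* from $u$ if $\mathrm{dist}(h'(u),z)\to0$ in probability for some maps $h'$.

**Corollary 1.** *An admissible $z$ is recoverable from every admissible latent variable if and only if it is recoverable from each of its own admissible coarsenings.*

> **Insight:** Identifiability fails only when part of $z$ can be discarded without losing the explanation. There is no further failure in which an unrelated latent variable explains the same data.

### 3.2 Subspace Identifiability

We next show that low-dimensional latent variables meet this condition.

**Assumption 1.** *The signal $\mu(z)$ lies in a bounded set $\mathcal S$. For every $r>0$, each $r$-separated subset of $\mathcal S$ has at most $D$ points in any ball of radius $20r$.*

**Theorem 2.** *There is a universal $C$ such that the following holds under Assumption 1. For every latent variable $u$ and every $t>0$, there is a map $h'$ with*

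$$\mathbb P\big(|h'(u)-\mu(z)|>t\big)\le\frac{CD^2\big(\mathrm{Dep}(z)+\mathrm{Dep}(u)\big)}{t^2}.\tag{4}$$

*If $u$ also satisfies Assumption 1 with constant $D$, then Eq. 4 holds for all $t$ with $h'(u)=\mathbb E[x\mid u]$.*

> **Insight:** Suppose $V\le K$, $\mathrm{Dep}(z)\le\lambda=o(K)$, and $|\mu(a)-\mu(b)|\ge\gamma\sqrt K|a-b|$, with $D$ and $\gamma$ fixed. Take $\beta=\lambda^{1/4}K^{3/4}$. Theorem 1 gives $\hat z=h(z,\omega)$ with probability tending to one, and Theorem 2 recovers $z$ from $\hat z$. The range $o(K)$ cannot be enlarged, as the model $x_1=\dots=x_K=z+\eta$ shows.

**Proof Sketch:** We locate $\mu(z)$ by descending through finer and finer nets of $\mathcal S$. A wrong turn requires a large residual in one of a bounded number of directions. See Appendix B.5.

> **Assumption Intuition:** If $\mu$ is bi-Lipschitz with distortion $\kappa$ on a bounded subset of $\mathbb R^N$, then $D\le(C\kappa)^N$, regardless of $K$. Neither differentiability nor a latent density is needed.

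### 3.3 Approximate Component-wise Identifiability

Let $z=(z^1,\dots,z^N)$ with $N\ge2$. Let $\mathcal C_n\subseteq[K]$ be the children of $z^n$, so that $\mu_i$ does not depend on $z^n$ for $i\notin\mathcal C_n$. Fix $m,\gamma,v_0>0$.

**Assumption 2.**

1. **(Independence)** *The components are independent. Each lies in a Euclidean set of diameter at most one and has total variance at least $v_0$.*
2. **(Faithfulness)** *If $I\subseteq\mathcal C_n$ and $|I|\ge m$, then $|\mu_I(a)-\mu_I(b)|\ge\gamma\sqrt K\,|a^n-b^n|$ for all latent values $a,b$.*
3. **(Structural sparsity)** *$|\mathcal C_n\setminus\mathcal C_{n'}|\ge2m$ whenever $n\ne n'$.*

**Theorem 3.** *Let $z$ satisfy Assumptions 1 and 2. Let $\tilde z$ be another $N$-component latent variable for $x$, with its own children sets $\tilde{\mathcal C}_k$. Suppose it satisfies Assumptions 1, 2.1 and 2.2 with the same constants. With $C$ as in Theorem 2, put*

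$$\rho=\frac{CD^2(\mathrm{Dep}(z)+\mathrm{Dep}(\tilde z))}{\gamma^2K},\qquad \varepsilon^2=2N\rho\log(e/\rho).$$

*If $\rho\le1$ and $\varepsilon^2<v_0$, there are a permutation $\pi$ and maps $h^n,\tilde h^n$ such that, for every $n$,*

$$\mathbb E|\tilde z^{\pi(n)}-h^n(z^n)|^2\le\varepsilon^2,\qquad \mathbb E|z^n-\tilde h^n(\tilde z^{\pi(n)})|^2\le\varepsilon^2,\qquad |\mathcal C_n\,\triangle\,\tilde{\mathcal C}_{\pi(n)}|<2m.$$

> **Insight:** This answers the open question of Li et al. (2026) in the many-view setting. The graph is unknown, and no sparsity penalty is used. Other approximate guarantees rely on nearly isometric mixing (Buchholz & Schölkopf, 2024) or on small Jacobian perturbations (Zheng et al., 2026). Theorem 3 uses no derivatives.

**Proof Sketch:** If $\tilde z^k$ has many children outside $\mathcal C_n$, it is nearly a function of the components other than $z^n$. Independence lets us intersect these statements, in the spirit of Yao et al. (2024). Sparsity leaves exactly one component. See Appendix B.6.

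> **Assumption Intuitions:**
>
> - Faithfulness asks that any $m$ children determine their parent.
> - Structural sparsity adds a margin to the condition $\mathcal C_n\not\subseteq\mathcal C_{n'}$ of Zheng et al. (2022). It cannot be dropped. If $\mathcal C_n\subseteq\mathcal C_{n'}$ and both components are uniform angles, replacing $z^n$ by $z^n+z^{n'}$ preserves independence and the graph.

## 4 Approach

When the noise has light tails, a standard variational estimator can replace the encoder in Eq. 2.

### 4.1 Training Objective

For an encoder $q$, a prior $\hat p$ and a decoder $\hat g$, let

$$\mathcal L_\beta=\frac1{2\beta}\,\mathbb E|x-\hat g(\hat z)|^2+\mathbb E\,\mathrm{KL}\big(q(\cdot\mid x)\,\|\,\hat p\big).\tag{5}$$

This is the $\beta$-VAE loss with a unit-variance Gaussian decoder, divided by $\beta$. The *gap* $\Delta$ of a triple $(q,\hat p,\hat g)$ is its loss minus the infimum over all triples. It includes both optimization error and any restriction of the architecture.

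**Assumption 3.** *For some $\lambda>0$, almost surely, $\mathbb E[e^{\langle d,x-\mu(z)\rangle}\mid z]\le e^{\lambda|d|^2/2}$ for all $d\in\mathbb R^K$.*

> **Assumption Intuition:** By Gaussian concentration, this holds in Eq. 1 whenever $\eta\mapsto g(z,e(z,\eta))$ is $\sqrt\lambda$-Lipschitz. It implies $\mathrm{Dep}(z)\le\lambda$.

### 4.2 Guarantees for the Estimator

Under Eq. 1, the quantity $I(\hat z;x\mid z)=I(\hat z;\epsilon\mid z)$ is the information that the code holds about the noise.

**Theorem 4.** *Suppose Assumption 3 holds.*

1. *If $\beta>\lambda$, every triple with gap $\Delta$ satisfies*
$$I(\hat z;x\mid z)\le\frac{8\lambda\beta}{(\beta-\lambda)^2}\,I(\hat z;z)+\frac{2\beta}{\beta-\lambda}\,\Delta.\tag{6}$$
*If $(\beta+\lambda)/(\beta-\lambda)$ is an integer, $8$ can be replaced by $4$.*
2. *Global minimizers exist. Each satisfies $\|\mathrm{Cov}(x\mid\hat z)\|\le\beta$ almost surely and $\mathrm{Leak}(\hat z\mid z)\le\sqrt{V\lambda}/\beta$.*
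3. *For no ratio $\lambda/\beta<1$ can $8$ be replaced by a number below $4$, even when $\Delta=0$. For $\beta\le\lambda$, no finite coefficient of $I(\hat z;z)$ is valid.*

> **Insight:** The threshold is exactly $\beta=\lambda$, and no dimension enters. At the integer ratios, every optimal code obeys the best possible inequality
> $$I(\hat z;z)\ge\Big(\frac{\beta-\lambda}{\beta+\lambda}\Big)^2I(\hat z;x).$$
> By part 2, the $\beta$-VAE matches Proposition 1, and Theorem 2 applies to its code.

**Proof Sketch:** We compare the given model with an ensemble that redraws the noise $n$ times, encodes each draw and averages the reconstructions. A code that spent too much information on noise would lose to this ensemble. See Appendix B.7.

Second moments are not enough for the $\beta$-VAE. Let $x$ be $\sqrt K$ times a uniformly chosen standard basis vector, and let $z$ be constant, so that $\mathrm{Dep}(z)=1$. Copying $x$ has loss $\log K$, so a minimizer has squared error at most $2\beta\log K$. For $\sqrt K\ll\beta\ll K/\log K$, its leakage therefore tends to one, while the bound in Eq. 3 tends to zero.

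## A Notation

Logarithms are natural, and $B(c,r)$ is a closed ball. A set is $r$-separated if its points are more than $r$ apart. For a vector, $\mathrm{Var}$ is the trace of the covariance. We write $z^{-n}$ for all components except $z^n$.

## B Proof of Theorems

### B.1 Previous Results

Besides the chain rule, data processing and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we use three facts.

**(F1)** (Donsker–Varadhan) For $P$-integrable $f$, $\ \mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F2)** (Hypercontractivity; Nelson, 1973) Let $x,x'$ be independent standard Gaussian vectors, and let $x_\theta=x\cos\theta+x'\sin\theta$. For $\theta\in[0,\pi/2]$ and measurable $A$,

$$\mathbb P(x\in A,\ x_\theta\in A)\le\mathbb P(x\in A)^{1+\tan^2(\theta/2)}.$$

**(F3)** (Kearns & Saul, 1998) A Bernoulli variable $b$ with mean $p\in(0,1/2)$ satisfies, for all real $t$,

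$$\log\mathbb Ee^{t(b-p)}\le\frac{(1-2p)\,t^2}{4\log((1-p)/p)}.$$

### B.2 Proof of Lemma 1

Condition on $z$, and let $\Sigma=\mathrm{Cov}(x\mid z)$. The entries of block $(a,b)$ are at most $1/4$ in absolute value. Their absolute values sum to twice the total variation distance between the law of $(x_a,x_b)$ and the product of its marginals. That distance is at most the one for the triple. Bounding $\|\Sigma\|$ by the Frobenius norm gives $\mathbb E\|\Sigma\|^2\le M^2d(z)/2$, which proves the first inequality.

Let $u$ take $n$ values. By Cauchy–Schwarz,

$$\sum_i|\mathrm{Cov}(\mathbf 1_{u=i},x)|^2\le\sum_i\|\Sigma\|\,\mathbb P(u=i)=\|\Sigma\|.$$

A second application, over the $n\ell M$ entries, gives

$$\frac1M\sum_c\mathrm{TV}(P_{u,x_c},P_u\otimes P_{x_c})\le\frac12\sqrt{n\ell\|\Sigma\|/M}.$$

Use this with $u=x_a$ and with $u=(x_a,x_b)$. The triangle inequality and Jensen's inequality finish the proof. ∎

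### B.3 Proof of Theorem 1 and Corollary 1

The encoder is a discrete, adaptive form of stochastic localization (Eldan, 2020). Scaling the added noise to the variance of each query comes from adaptive data analysis (Feldman & Steinke, 2018).

We may assume that $x$ is not constant. Let $P$ be its law. For any real sequence $y$, define recursively

$$P_t(dx)\propto\exp\Big(-\sum_{j\le t}\frac{(y_j-\langle v_j,x\rangle)^2}{2\sigma_j}\Big)P(dx).$$

Here $\Sigma_t$ is the covariance of $P_t$, $\sigma_{t+1}=\|\Sigma_t\|>0$, and $v_{t+1}$ is a measurably chosen unit top eigenvector. Put $T=\min\{t:\|\Sigma_t\|\le\beta\}$.

These objects are functions of $y$ alone, so Eq. 2 can be run on any input $a\in\mathbb R^K$ in place of $x$. Let $Q_a$ be the law of the output, padded with blanks after time $T$. We allow $T=\infty$. Let $\mathcal F_t$ be generated by the first $t$ symbols. When the input is $x\sim P$, Bayes' rule shows that $P_{t\wedge T}$ is the law of $x$ given $\mathcal F_t$.

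*Step 1: The encoder stops.* On $\{T>t\}$, the best linear predictor of $x$ from $y_{t+1}$ lowers the conditional mean squared error by

$$\frac{|\Sigma_tv_{t+1}|^2}{2\sigma_{t+1}}=\frac{\sigma_{t+1}}2>\frac\beta2.$$

The conditional mean does at least as well. Hence

$$\mathbb E\operatorname{tr}\Sigma_{(t+1)\wedge T}\le\mathbb E\operatorname{tr}\Sigma_{t\wedge T}-\tfrac\beta2\,\mathbb P(T>t).$$

Summing over $t$ gives $\mathbb ET\le2V/\beta$. So $T$ is finite almost surely, and $\mathrm{Cov}(x\mid\hat z)=\Sigma_T$. This proves part 1.

*Step 2: A short run on the signal.* Fix a value of $z$, and write

$$s=\mu(z),\qquad\lambda_z=\|\mathrm{Cov}(x\mid z)\|,\qquad n_z=\mathbb E[T\mid z],\qquad\bar Q=\mathbb E[Q_x\mid z].$$

On $\mathcal F_t$, all the laws $Q_a$ are equivalent. Let $L_t=d\bar Q/dQ_s$ on $\mathcal F_t$, and define

$$\tau=T\wedge\min\{t:L_t<1/2\}.$$

This stopping rule depends on $z$ but not on $x$. On the event $\{\tau>t\}\in\mathcal F_t$ we have $L_t\ge1/2$. Therefore $Q_s(\tau>t)\le2\bar Q(T>t)$, and so $\mathbb E_{Q_s}\tau\le2n_z$.

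*Step 3: Comparison of the stopped runs.* Let $Q_a^\tau$ be the law of the output blanked after time $\tau$. Since $\sigma_t>\beta$ for $t\le\tau$, the chain rule gives

$$\mathrm{KL}(Q_s^\tau\|Q_a^\tau)=\mathbb E_{Q_s}\sum_{t=1}^\tau\frac{\langle v_t,a-s\rangle^2}{2\sigma_t}\le\frac1{2\beta}\,\mathbb E_{Q_s}\sum_{t=1}^\tau\langle v_t,a-s\rangle^2.$$

The measure $Q_s$ does not depend on $a$. Averaging over $a\sim p(x\mid z)$ therefore bounds the right side by $\lambda_zn_z/\beta$. By Pinsker's and Jensen's inequalities,

$$d_z:=\mathbb E\big[\mathrm{TV}(Q_s^\tau,Q_x^\tau)\mid z\big]\le\sqrt{\frac{\lambda_zn_z}{2\beta}}.$$

*Step 4: Early stopping is rare.* The event $E=\{\tau<T\}$ is determined by the stopped output. On $E\cap\{\tau=t\}\in\mathcal F_t$ we have $L_t<1/2$. Thus

$$2\bar Q(E)\le Q_s(E)\le\bar Q(E)+d_z,$$

so $\bar Q(E)\le d_z$. Also $\mathrm{TV}(Q_x,Q_x^\tau)\le Q_x(E)$. Taking $H(\cdot\mid z)=Q_s^\tau$ and applying Cauchy–Schwarz,

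$$\mathrm{Leak}(\hat z\mid z)\le2\,\mathbb Ed_z\le2\sqrt{\frac{\mathrm{Dep}(z)\,\mathbb ET}{2\beta}}\le\frac{2\sqrt{V\,\mathrm{Dep}(z)}}\beta.\qquad∎$$

*Proof of Corollary 1.* Necessity is immediate. For sufficiency, let $u$ be admissible. Put $\lambda=\max\{1,\mathrm{Dep}(z),\mathrm{Dep}(u)\}$ and $\beta=\lambda^{1/4}K^{3/4}$. Then $\hat z$ is admissible, and its leakage relative to each of $z$ and $u$ is at most $2(\lambda/K)^{1/4}\to0$.

So $\hat z$ is an admissible coarsening of $z$, and some $h'(\hat z)$ recovers $z$. Moreover, $\hat z=h(u,\omega)$ with probability tending to one, where $\omega$ is independent of $(x,z,u)$. Hence $\mathbb E\min\{1,\mathrm{dist}(h'(h(u,\omega)),z)\}\to0$. Fixing a suitable value of $\omega$ for each $K$ recovers $z$ from $u$. ∎

### B.4 Proof of Proposition 1

Let $k=\lfloor V/(200\beta)\rfloor\ge7$. Take $z\sim\mathcal N(0,(200\beta-\lambda)I_k)$ and $x\mid z\sim\mathcal N(z,\lambda I_k)$. Rescale so that $x$ is standard Gaussian.

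An encoder as in the statement then has $\mathbb E|x-\mathbb E[x\mid\hat z]|^2\le k/200$. Round $\mathbb E[x\mid\hat z]$ to a fine grid to obtain a countably valued $w$ with $\mathbb E|x-w|^2\le k/170$. Passing from $\hat z$ to $w$ cannot increase the leakage. With $x_\theta$ as in (F2), and with $q$ now the kernel of $w$, define

$$R(\theta)=\mathbb E\,\mathrm{TV}\big(q(\cdot\mid x),q(\cdot\mid x_\theta)\big).$$

*Step 1: Moderate angles.* Let $B_w$ be the ball around $w$ of squared radius $ke^{-3}$. Markov's inequality gives $\mathbb P(x\notin B_w)\le1/8$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so each $B_w$ has Gaussian measure at most $e^{-k}$.

Put $A_{w,t}=\{a\in B_w:q(w\mid a)>t\}$. For $\theta\le\pi/2$, (F2) gives

$$\begin{aligned}1-R(\theta)&=\sum_w\mathbb E\min\{q(w\mid x),q(w\mid x_\theta)\}\\&\le\frac14+\sum_w\int_0^1\mathbb P(x,x_\theta\in A_{w,t})\,dt\\&\le\frac14+e^{-k\theta^2/4}\sum_w\int_0^1\mathbb P(x\in A_{w,t})\,dt\le\frac14+e^{-k\theta^2/4}.\end{aligned}$$

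Hence $R(\theta)\ge1/3$ on $[2/\sqrt k,\pi/2]$.

*Step 2: Small angles.* We use the rotation argument of Kindler & O'Donnell (2012). All the pairs $(x_{j\theta},x_{(j+1)\theta})$ have the same law, so $R(n\theta)\le nR(\theta)$. If $\theta<2/\sqrt k$, choose $n$ with $n\theta\in[2/\sqrt k,4/\sqrt k]$, and note that $4/\sqrt k\le\pi/2$. It follows that

$$R(\theta)\ge\tfrac13\min\{1,\theta\sqrt k/4\}\qquad\text{for all }\theta\in(0,\pi/2].$$

*Step 3: Conclusion.* Two conditionally independent copies of $x$ given $z$ have the law of $(x,x_\theta)$, where $1-\cos\theta=\lambda/(200\beta)$. The triangle inequality gives $\mathrm{Leak}(\hat z\mid z)\ge R(\theta)/2$. The claim follows because $\theta^2\ge\lambda/(100\beta)$ and $k\ge V/(400\beta)$. ∎

### B.5 Proof of Theorem 2

The decoder is a descent through nets, as in Krauthgamer & Lee (2004). Put $s=\mu(z)$, $b=\mathbb E[x\mid u]$ and $r_j=2^jt$. Let $\mathcal N_j$ be a maximal $r_j/4$-separated subset of $\mathcal S$.

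Choose $J\ge0$ with $r_J\ge\operatorname{diam}\mathcal S$, and fix $c_J\in\mathcal S$. For $j=J-1,\dots,0$, let $c_j$ be the point of $\mathcal N_j\cap B(c_{j+1},3r_j)$ nearest to $b$. This set is nonempty by maximality. Set $h'(u)=c_0$.

Suppose $|c_0-s|>t$. Then some level $j$ has $|c_{j+1}-s|\le2r_j$ and $|c_j-s|>r_j$. Pick $c^*\in\mathcal N_j$ with $|c^*-s|\le r_j/4$. It was a candidate at level $j$, so $|b-c_j|\le|b-c^*|$. The unit vector $v$ from $c^*$ to $c_j$ therefore satisfies

$$\langle v,b-s\rangle\ge\frac{|c_j-c^*|}2-\frac{r_j}4>\frac{r_j}8.\tag{7}$$

So $|\langle v,x-s\rangle|>r_j/16$ or $|\langle v,x-b\rangle|>r_j/16$.

Both $c_j$ and $c^*$ lie in $\mathcal N_j\cap B(s,5r_j)$, which is determined by $z$. Both also lie in $\mathcal N_j\cap B(c_{j+1},3r_j)$, which is determined by $u$. Each of these sets contains at most $D^2/2$ pairs. Apply Chebyshev's inequality given $z$ to the first list of pairs, and given $u$ to the second. Summing over $j$ gives

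$$\mathbb P(|c_0-s|>t)\le\sum_{j\ge0}\frac{128D^2(\mathrm{Dep}(z)+\mathrm{Dep}(u))}{4^jt^2}\le\frac{171D^2(\mathrm{Dep}(z)+\mathrm{Dep}(u))}{t^2}.$$

For the last claim, run the descent with $t/2$ in place of $t$ on the union of the two signal sets. This union satisfies Assumption 1 with constant $2D$. Since $b$ lies in it, the deterministic argument also applies with $s$ replaced by $b$. Eq. 7 is then impossible, so $|c_0-b|\le t/2$ always. The triangle inequality finishes the proof. ∎

### B.6 Proof of Theorem 3

Let $\tilde\mu(\tilde z)=\mathbb E[x\mid\tilde z]$ and $\delta=\min\{1,|\mu(z)-\tilde\mu(\tilde z)|/(\gamma\sqrt K)\}$. By Theorem 2,

$$\mathbb E\delta^2\le\int_0^1\min\{1,\rho/s\}\,ds=\rho\log(e/\rho)=\frac{\varepsilon^2}{2N}.$$

Define $T_k=\{n:|\tilde{\mathcal C}_k\setminus\mathcal C_n|<m\}$ and $\tilde T_n=\{k:|\mathcal C_n\setminus\tilde{\mathcal C}_k|<m\}$.

*Step 1: Removing one component.* Let $n\notin T_k$ and $I=\tilde{\mathcal C}_k\setminus\mathcal C_n$. Let $(z',\tilde z',\delta')$ be a conditionally independent copy of $(z,\tilde z,\delta)$ given $z^{-n}$. Then $\mu_I(z)=\mu_I(z')$. Faithfulness of the second model and the diameter bound give $|\tilde z^k-\tilde z'^k|\le\delta+\delta'$. Hence

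$$\mathbb E\,\mathrm{Var}(\tilde z^k\mid z^{-n})=\tfrac12\,\mathbb E|\tilde z^k-\tilde z'^k|^2\le\varepsilon^2/N.$$

*Step 2: Removing all components outside $T_k$.* By independence, the orthogonal projections $\Pi_n=\mathbb E[\,\cdot\mid z^{-n}]$ commute. If $T_k\ne[N]$, their product over $n\notin T_k$ is $\mathbb E[\,\cdot\mid z^{T_k}]$. The Efron–Stein inequality $1-\prod\Pi_n\preceq\sum(1-\Pi_n)$ then gives

$$\mathbb E\,\mathrm{Var}(\tilde z^k\mid z^{T_k})\le\varepsilon^2.\tag{8}$$

Since $\varepsilon^2<v_0$, no $T_k$ is empty. Exchanging the two models gives the same bound for $z^n$ and $\tilde T_n$, so no $\tilde T_n$ is empty either.

*Step 3: Matching.* If $k\in\tilde T_n$ and $n'\in T_k$, then $|\mathcal C_n\setminus\mathcal C_{n'}|<2m$. Structural sparsity forces $n'=n$. Thus $T_k=\{n\}$ for every $k\in\tilde T_n$.

The $N$ nonempty sets $\tilde T_n\subseteq[N]$ are therefore disjoint. So $\tilde T_n=\{\pi(n)\}$ for a permutation $\pi$, and $T_{\pi(n)}=\{n\}$. Eq. 8 and its counterpart give the two error bounds, with conditional expectations as the maps. The definitions of $T_{\pi(n)}$ and $\tilde T_n$ give the bound on the children sets. ∎

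### B.7 Proof of Theorem 4

For parts 1 and 2, rescale so that $\beta=1$. We may assume that the loss is finite. Put $w=\hat g(\hat z)$, $\bar w=\mathbb E[w\mid z]$ and $\xi=x-\mu(z)$. Define

$$A=I(\hat z;x\mid z),\qquad B=I(\hat z;z),\qquad U=\mathbb E|w-\bar w|^2,\qquad S=\mathbb E\langle\xi,w-\bar w\rangle.$$

All four are finite, and $I(\hat z;x)=A+B$.

*Step 1: Correlation with the noise costs information.* Let $a>0$ and $d=(a/\lambda)(w-\bar w)$. Under the law that makes $x$ and $\hat z$ independent given $z$, Assumption 3 gives $\mathbb Ee^{\langle d,\xi\rangle-\lambda|d|^2/2}\le1$. By (F1),

$$S\le\frac\lambda aA+\frac a2U.\tag{9}$$

*Step 2: The ensemble.* Put $R_0=\frac12\mathbb E|x-\bar w|^2$. The given triple has loss at least $R_0+U/2-S+A+B$.

Draw $\hat z_1,\dots,\hat z_n$ independently from $p(\hat z\mid z)$, and independently of $x$ given $z$. Their joint conditional law given $x$ is an encoder. Pair it with their joint marginal law as prior and with the decoder $\frac1n\sum_j\hat g(\hat z_j)$. Since $I(x;\hat z_{1:n})\le I(z;\hat z_{1:n})\le nB$, this triple has loss at most $R_0+U/(2n)+nB$. Comparing the two losses gives

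$$A\le tB+S-\frac a2U+\Delta\qquad\text{for }(t,a)=\Big(n-1,\frac{n-1}n\Big),\ n\ge1.\tag{10}$$

Eq. 10 is affine in $(t,a)$, so it holds on the convex hull of these points. Together with Eq. 9, it gives $(1-\lambda/a)A\le tB+\Delta$ there whenever $a>0$.

Let $t_0=2\lambda/(1-\lambda)$ and $a_0=t_0/(1+t_0)=2\lambda/(1+\lambda)$.

- If $t_0\ge1$, take $t=\lceil t_0\rceil$ and $a=t/(1+t)$.
- If $t_0<1$, take $(t,a)=(2a_0,a_0)$, which lies between the points for $n=1$ and $n=2$.

In both cases $t\le2t_0$ and $a\ge a_0$, so $1-\lambda/a\ge(1-\lambda)/2$. This proves Eq. 6. If $(1+\lambda)/(1-\lambda)$ is an integer, then $t=t_0$, which gives the constant $4$.

*Step 3: Global minimizers.* We recall the classical optimality conditions (Lindsay, 1983; Rose, 1994). For a probability measure $\nu$ on $\mathbb R^K$, let

$$Z_\nu(x)=\int e^{-|x-y|^2/2}\nu(dy),\qquad\varphi_y(x)=\frac{e^{-|x-y|^2/2}}{Z_\nu(x)},\qquad G_x(dy)=\varphi_y(x)\,\nu(dy).$$

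The triple $(G,\nu,\mathrm{id})$ has loss $-\mathbb E\log Z_\nu$. Conversely, any triple for which $w$ has law $\nu$ has loss at least

$$-\mathbb E\log Z_\nu+\mathbb E\,\mathrm{KL}(P_{w\mid x}\|G_x)+I(x;\hat z\mid w).\tag{11}$$

By vague compactness and Fatou's lemma, $-\mathbb E\log Z_\nu$ has a minimizer among subprobability measures. It has mass one, since otherwise normalizing would improve it. So global minimizers exist.

A measure $\nu$ is optimal if and only if

$$\mathbb E\,\varphi_y(x)\le1\quad\text{for all }y\in\mathbb R^K.\tag{12}$$

Necessity follows by differentiating along $(1-t)\nu+t\delta_y$ at $t=0$, using monotone convergence. Sufficiency follows from Jensen's inequality applied to $Z_{\nu'}/Z_\nu$.

At a global minimizer, the last two terms of Eq. 11 vanish. So $x$ given $\hat z$ has law $\varphi_wP$, and Eq. 12 gives

$$\mathbb E\big[e^{\langle d,x-w\rangle}\mid\hat z\big]=e^{|d|^2/2}\int\varphi_{w+d}\,dP\le e^{|d|^2/2}\quad\text{for all }d.$$

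Hence $w=\mathbb E[x\mid\hat z]$, $\|\mathrm{Cov}(x\mid\hat z)\|\le1$ and $U\le V$.

Eq. 10 with $n=1$ and Eq. 9 with $a=2\lambda$ now give $A\le2\lambda V$. This special case is the usual stability argument for Gibbs posteriors (Aminian et al., 2021). Pinsker's inequality gives $\mathrm{Leak}(\hat z\mid z)\le\sqrt{A/2}\le\sqrt{\lambda V}$, which proves part 2.

*Step 4: Sharpness.* Fix the ratio $\varrho=\lambda/\beta<1$. Choose $r$ slightly above $(1-\varrho)/(1+\varrho)$, and then $s\in(r^2,1)$ close enough to $r^2$ that $(1-r)^2/(1-s)<\varrho$. For large $L$, let $P_0$ be the law on $(z,x)\in\{(0,0),(1,r),(1,1)\}$ with

$$P_0(z=1)=e^{-sL},\qquad P_0(x=1)=e^{-L}.$$

Put $\bar x=\mathbb E_0x$, $\kappa(t)=\log\mathbb E_0e^{t(x-\bar x)}$ and $\beta_L=\sup_{t\ne0}2\kappa(t)/t^2$.

For $t\le sL/2$ we have $\kappa''(t)\le2e^{-sL/2}$, so such $t$ contribute $o(1/L)$ to the supremum. Uniformly for $\theta\ge s/2$,

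$$L\cdot\frac{2\kappa(L\theta)}{(L\theta)^2}=\frac{2\max\{0,\ r\theta-s,\ \theta-1\}}{\theta^2}+o(1).$$

Since $r^2/(2s)<1/2$, the limit has maximum $1/2$, attained only at $\theta=2$. It also tends to zero as $\theta\to\infty$. So $\beta_L\sim1/(2L)$, and the supremum is attained at some $t_L\sim2L$.

Write $f_t(x)=e^{t(x-\bar x)-\beta_Lt^2/2}$. Then $\mathbb E_0f_t\le1$ for all $t$, and $P_1=f_{t_L}P_0$ is a probability measure. Since $2r-s<1$, we have $P_1(x=1)\to1$. Thus $\mathrm{KL}(P_1\|P_0)\sim L$, while the divergence between the two $z$-marginals is asymptotic to $sL$.

Take the data law $P=(1-p)P_0+pP_1$ and $\beta=\beta_L$. Let

$$\nu=(1-p)\,\delta_{\bar x}+p\,\delta_{\bar x+\beta_Lt_L}.$$

Define $\varphi_y$ as in Step 3, with variance $\beta_L$. For $y=\bar x+\beta_Lt$ we get $\varphi_y=f_t/(1-p+pf_{t_L})$, so $\mathbb E_P\varphi_y=\mathbb E_0f_t\le1$. By Eq. 12, $\nu$ is optimal.

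Given the two values of the resulting code, $(z,x)$ has law $P_0$ or $P_1$. As $p\to0$, the ratios $I(\hat z;x)/p$ and $I(\hat z;z)/p$ therefore converge to the two divergences above. Letting $p\to0$ and then $L\to\infty$,

$$\frac{I(\hat z;x\mid z)}{I(\hat z;z)}\longrightarrow\frac{1-s}s.$$

This limit can be made arbitrarily close to $4\varrho/(1-\varrho)^2$.

It remains to check Assumption 3. Given $z=0$, the variable $x$ is constant. Given $z=1$, it takes two values at distance $1-r$, and the probability of the upper one tends to $e^{-(1-s)L}$ as $p\to0$. By (F3), Assumption 3 holds with a constant asymptotic to $(1-r)^2/(2(1-s)L)$. This is below $\varrho\beta_L$ for large $L$ and small $p$. Rescaling $x$ gives any prescribed $\beta$.

These examples also satisfy Assumption 3 for every $\lambda\ge\beta$, and their ratios are unbounded as $\varrho\to1$. This proves part 3. ∎

## C Conclusion & Limitations

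Approximate conditional independence, with no further assumption, determines a representation that is contained in every sufficiently good latent explanation. The optimal leakage is of order $\sqrt{V\,\mathrm{Dep}(z)}/\beta$. Low dimension makes the correspondence approximately invertible, and structural sparsity makes it component-wise. Under sub-Gaussian noise, the $\beta$-VAE finds such a representation.

The results concern population distributions, and they do not cover three views that are each very noisy. Theorem 4 treats the plain objective in Eq. 5, and we do not bound the gap $\Delta$ for any particular architecture. Whether the constant $4$ holds in Eq. 6 for every ratio $\lambda/\beta<1$ remains open.
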